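# Global Minimizers of Shallow ReLU Networks: Exact Universality and Its Sharp Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical points of a shallow linear network can be written down from one singular value decomposition. Zhou and Liang (2017) obtained similar formulas for ReLU networks with one hidden unit, and proposed extending them to the whole parameter space of larger networks. We determine what such an extension would have to describe. Consider the square loss of a one-hidden-layer ReLU network with $k\ge2$ hidden units and $k$ outputs. We show that every nonempty compact semialgebraic subset of $\mathbb R_{>0}^{k(k-1)/2}$ is exactly the set of optimal output layers for some data set, in fixed coordinates and modulo permutation and scaling of the units. We also show that the dimension $k(k-1)/2$ cannot be increased, whatever the numbers of inputs, outputs and samples. In particular, two hidden units suffice to force any real algebraic number into every global minimizer. There are therefore rational data for which no global minimizer can be expressed by radicals and singular value decompositions.

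## 1 Introduction

An explicit formula for the minimizers of a training problem answers many questions at once. It shows how many solutions there are, how they are connected, and which features of the data they retain. For linear networks with the square loss, such formulas go back to Baldi and Hornik (1989).

Zhou and Liang (2017) removed all assumptions on the data from these formulas and applied them to ReLU networks with one hidden layer. Their Proposition 6 describes the critical points in every cone where the active pairs of units and samples form a rectangle. With one hidden unit these cones cover the parameter space (their Proposition 7). They left the full parameter space of larger networks as a goal.

This paper shows how far that program can go. From two hidden units on, the optimal output layers can be prescribed arbitrarily within a family whose dimension is quadratic in the width, and we find this dimension exactly.

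### Our Contribution

1) For $k\ge2$ hidden units and $k$ outputs, we give an explicit family $\mathcal U$ of output layers, of dimension $\binom k2$, in which every nonempty compact semialgebraic set is the exact solution set of a training problem. Optimality is global, over all activation patterns. The data are rational when the set is defined over $\mathbb Q$, and the relative training error can be arbitrarily small.

2) For two hidden units and two outputs, we show that any positive algebraic number can be forced as a ratio of two weights in every global minimizer. The earlier construction of Bertschinger et al. (2023) uses a width that grows with the number encoded. As a consequence, formulas of the type found by Zhou and Liang do not extend to two hidden units.

3) For $k\ge2$ hidden units and any number of outputs, we show that no family of dimension greater than $\binom k2$ has the property in 1).

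### Related Work

**Analytical forms:** With a single output, training a shallow ReLU network reduces to finitely many convex programs (Arora et al., 2018). With several outputs, a minimizer need not exist (Lim et al., 2019). Alexandr and Montúfar (2025) derive polynomial equations for the outputs attainable within an activation region.

**Landscape properties:** Spurious local minima of ReLU networks are constructed by Safran and Shamir (2016), Yun et al. (2019) and He et al. (2020), among others. Czarnecki et al. (2019) show that slices of the loss of sufficiently large deep networks approximate arbitrary patterns. Myrisiotis (2027) studies exact training of fixed single-output architectures and counts the components of the sublevel sets of one unit. These results do not prescribe the set of global minimizers.

**Universality:** Theorems that realize arbitrary semialgebraic sets as solution spaces originate with Mnëv (1988). Abrahamsen et al. (2021) proved that training is $\exists\mathbb R$-complete. The closest work to ours is that of Bertschinger et al. (2023). Their Theorem 4 gives, for each real algebraic $\alpha$, rational data that a shallow ReLU network can interpolate only over fields containing $\alpha$. They use two inputs and two outputs, and spend new hidden units on each variable and constraint. We fix the width and let the input dimension grow. We know of no earlier universality theorem for shallow ReLU networks of fixed width, and of no earlier sharp bound on the dimension.

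**Techniques:** Samples with label zero are a standard way to impose linear inequalities in hardness proofs (e.g., Goel et al., 2021). Networks with prescribed gates are studied by Saxe et al. (2022). Encoding a polynomial by walks in a weighted graph goes back to Valiant (1979), and we need a positive definite variant. Galois obstructions to solving optimization problems appear in Bajaj (1988).

**Notation:** We write $[k]=\{1,\dots,k\}$, $e_i$ for standard basis vectors, and $\mathbf 1_I$ for the indicator vector of $I$. Matrix norms are Frobenius norms unless stated otherwise. A set is *semialgebraic* if it is a finite Boolean combination of sets $\{p\ge0\}$ with $p$ a polynomial. It is *defined over* $\mathbb Q$ if these polynomials can be chosen with rational coefficients.

## 2 ReLU Networks with as Many Outputs as Hidden Units

Let $X\in\mathbb R^{d_0\times m}$ and $Y\in\mathbb R^{d_2\times m}$ be the data, and let $\sigma(z)=\max\{z,0\}$ act entrywise. A network with $k$ hidden units has an input layer $W\in\mathbb R^{k\times d_0}$ with rows $w_i^\top$, and an output layer $A\in\mathbb R^{d_2\times k}$ with columns $a_i$. Its loss is
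$$\mathcal L(W,A)=\tfrac12\|A\sigma(WX)-Y\|^2 .$$
Let $\mathrm{Opt}(X,Y)$ be the set of all $A$ such that $(W,A)$ is a global minimizer for some $W$. This set is invariant under permutations and positive rescalings of the columns. We write $[Z]$ for the set of matrices obtained from $Z$ by these operations.

In this section $d_2=k\ge2$. Define
$$\mathcal U=\{B^{-1}:\ B\in\mathbb R^{k\times k}\text{ is upper triangular},\ B_{ii}=1,\ B_{is}>0\text{ for }i<s\}.$$
The entries $B_{is}$ with $i<s$ identify $\mathcal U$ with $\mathbb R_{>0}^{\binom k2}$. For $Z\subset\mathcal U$ we have $[Z]\cap\mathcal U=Z$.

**Theorem 1 (Characterization of optimal output layers).** *Let $Z\subset\mathcal U$ be nonempty and compact. There are data with $\mathrm{Opt}(X,Y)=[Z]$ if and only if $Z$ is semialgebraic. In that case, for any $\eta>0$, the data can be chosen so that:*

1. *$X$ and $Y$ are rational if $Z$ is defined over $\mathbb Q$;*
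2. *every $A\in Z$ belongs to a global minimizer at which $\mathcal L$ is differentiable;*
3. *$\min\mathcal L\le\eta\|Y\|^2$.*

By item 2, the theorem concerns the same differentiable critical points that Zhou and Liang study. It extends to $d_2>k$ by adding zero rows. For $Z$ defined over $\mathbb Q$ it also holds when the hidden units have biases. Both extensions are proved with the theorem in the supplementary materials.

One cannot take $\eta=0$. If $A$ is invertible, zero loss means $\sigma(WX)=A^{-1}Y$, which is a piecewise linear condition on $(W,A^{-1})$. For rational data it has a rational solution whenever it has any solution. The complexity in Theorem 1 therefore comes entirely from an arbitrarily small residual.

The construction also controls the minimizers in the full parameter space.

**Theorem 2 (Topology of global minimizers).** *Let $S\subset\mathbb R^{\binom k2}$ be a nonempty compact set of the form $\{p_1\ge0,\dots,p_l\ge0\}$, with the $p_j$ polynomials. There are data for which the set of global minimizers of $\mathcal L$ is homotopy equivalent to the disjoint union of $k!$ copies of $S$.*

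Thus three hidden units produce closed orientable surfaces of every genus. A simplicial complex with $v$ vertices is cut out of the standard simplex in $\mathbb R^v$ by monomial equations, so $\lceil\sqrt{2v}\,\rceil+1$ hidden units produce its homotopy type.

We now describe the proof of Theorem 1. We first build a least squares problem whose optimal *value* does not depend on $A$, although its optimal *weights* depend on $A$ in a complicated way. Linear inequalities on these weights then cut out $Z$.

Put $D_0=I$ and $D_t=e_te_t^\top$ for $t\in[k]$. A *gated problem* is a finite list of terms $(\xi,y,t)\in\mathbb Q^n\times\mathbb Q^k\times\{0,\dots,k\}$, with objective
$$q(V,A)=\sum_{(\xi,y,t)}\|AD_tV\xi-y\|^2,\qquad V\in\mathbb R^{k\times n}.$$
We call $t$ the *channel* of the term. In channel $0$ all units act linearly, and in channel $t\ge1$ only unit $t$ acts. The problem is *flat* if, for every invertible $A$, it has a unique minimizer $V(A)$ and the minimum $q^*$ is independent of $A$. In that case $V(A)$ solves a nonsingular linear system and is continuous in $A$. A sum of flat problems in disjoint variables is flat.

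We also need coordinates on $\mathcal U$. Let $\kappa^1,\dots,\kappa^r\in\mathbb Q^k$ list the zero vector and all vectors $\mu^{-1}\mathbf 1_I$ with $\mu\in\{1,2\}$, $I\subset\{2,\dots,k\}$ and $1\le|I|\le2$. With $G=A^\top A$, define
$$\rho_\nu(A)=\Big[\big(G+\mathrm{diag}(\kappa^\nu_iG_{ii})_{i\in[k]}\big)^{-1}\Big]_{11},\qquad \chi_\nu(A)=\frac1{1+\rho_\nu(A)} .$$

**Proposition 1 (Coordinates).** *The map $\chi=(\chi_1,\dots,\chi_r)$ is a homeomorphism from $\mathcal U$ onto its image.*

**Proposition 2 (Flat problems compute signs).** *For every real polynomial $p$ in $r$ variables, there are a flat problem and a vector $g$, rational if $p$ is, such that*
$$\operatorname{sign}\big(e_1^\top V(A)g\big)=\operatorname{sign}p(\chi(A))\qquad\text{for all }A\in\mathcal U .$$

Only the incoming weights of the first unit are read here. Increasing the degree of $p$ costs input coordinates and no hidden units. It remains to make a ReLU network choose the prescribed gates at every global minimizer.

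**Proposition 3 (From gated problems to ReLU networks).** *Fix a flat problem and finite sets $\mathcal T_1,\dots,\mathcal T_J\subset\mathbb R^n$. Suppose that*
$$Z=\bigcup_{j=1}^J\{A\in\mathcal U:\ e_1^\top V(A)g\ge0\text{ for all }g\in\mathcal T_j\}\tag{1}$$
*is nonempty and compact. Then there are data with $\mathrm{Opt}(X,Y)=[Z]$ that satisfy items 2 and 3 of Theorem 1. They are rational if the $\mathcal T_j$ are.*

*If $J=1$, there is also a continuous map $A\mapsto W(A)$ on $Z$ such that, for $A\in Z$, the pair $(W,A)$ is a global minimizer exactly when $\sigma(WX)=\sigma(W(A)X)$.*

## 3 ReLU Networks with Two Hidden Units

For $k=2$ the family $\mathcal U$ is a half-line. A single algebraic point on it is defined over $\mathbb Q$, by its minimal polynomial and an isolating interval. Theorem 1 therefore gives the following.

**Theorem 3 (Algebraic universality at width two).** *For every real algebraic number $\alpha>0$, there are rational data such that the network with two hidden units and two outputs attains its minimum loss, and every global minimizer has*
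$$A=\begin{pmatrix}1&-\alpha\\0&1\end{pmatrix}$$
*up to permutation and positive rescaling of the columns.*

To compare this with the known formulas, let $\mathbb S$ be the smallest subfield of $\mathbb R$ that contains the real roots $\sqrt[n]{c}$ of its positive elements and the eigenvalues of its symmetric matrices. A matrix over $\mathbb S$ has a pseudoinverse and a singular value decomposition over $\mathbb S$. On rational data, the formulas of Zhou and Liang thus produce weights in $\mathbb S$ whenever their free parameters are chosen in $\mathbb S$.

**Proposition 4 (No analytical form).** *There are rational data for which the network with two hidden units and two outputs has a differentiable global minimizer, but no global minimizer has all its weights in $\mathbb S$.*

An example is obtained by taking for $\alpha$ the root of $t^5-4t+2$ in $(0,1)$. This is the first architecture beyond the known cases. Zhou and Liang give the critical points for one hidden unit, and for one output the problem splits into convex quadratic programs with rational data.

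## 4 ReLU Networks with Any Number of Outputs

Modulo scaling, an output layer has $k(d_2-1)$ parameters. This is already twice $\dim\mathcal U$ when $d_2=k$, so one might expect a larger family to work. Call a semialgebraic set $\mathcal M\subset\mathbb R^{d_2\times k}$ *universal* if every nonempty compact semialgebraic $Z\subset\mathcal M$ equals $\mathrm{Opt}(X,Y)\cap\mathcal M$ for some real data. The sizes $d_0$ and $m$ may depend on $Z$, and optimal output layers outside $\mathcal M$ are allowed.

The following structure survives at every width. Let $\mathcal P$ be the linear span of the products $f_1(A^\top A)f_2(A)$, where $f_1$ is any polynomial and $f_2$ is a polynomial of degree at most two.

**Proposition 5 (Form of the optimal set).** *For any data, whether $A\in\mathrm{Opt}(X,Y)$ is determined by the signs of finitely many functions in $\mathcal P$.*

High degree can thus enter only through the Gram matrix of the output weights. After scaling, that matrix records $\binom k2$ angles.

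**Theorem 4 (Sharp dimension).** *Let $k\ge2$ and let $d_2$ be arbitrary. Every universal set has dimension at most $\binom k2$. For $d_2\ge k$, the largest dimension of a universal set is exactly $\binom k2$.*

## Conclusion

The spectral description of minimizers ends at one hidden unit. With $k\ge2$ hidden units and at least $k$ outputs, a description valid for all data must cover every compact semialgebraic set in $\binom k2$ dimensions, and universality fails in every higher dimension. Our data sets are specially constructed, and we make no claim about random data. Determining the largest dimension of a universal set when $2\le d_2<k$ remains open.

# Supplementary Materials

We use three standard facts (Bochnak et al., 1998, Chapter 2; for coefficients in $\mathbb Q$, see Prestel and Delzell, 2001, Chapter 2).

**Fact 1 (Tarski–Seidenberg).** A set defined by a first-order formula in polynomial inequalities is semialgebraic. It is defined over $\mathbb Q$ if the formula is.

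**Fact 2 (Finiteness theorem).** A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$. If the set is defined over $\mathbb Q$, the $p_j$ can be chosen rational.

**Fact 3 (Dimension).** A semialgebraic set is a finite union of connected semialgebraic analytic manifolds. Its dimension equals that of its Zariski closure.

## Proof of Theorem 1

If $\mathrm{Opt}(X,Y)=[Z]$, then $Z=\mathrm{Opt}(X,Y)\cap\mathcal U$ is semialgebraic by Fact 1.

Conversely, let $Z$ be compact and semialgebraic. The map $\chi$ is rational with rational coefficients. By Facts 1 and 2,
$$\chi(Z)=\bigcup_{j=1}^J\{p_{j1}\ge0,\dots,p_{jl_j}\ge0\},$$
with rational polynomials if $Z$ is defined over $\mathbb Q$. Apply Proposition 2 to each polynomial, and add the resulting flat problems in disjoint variables. Since $\chi$ is injective by Proposition 1, this expresses $Z$ in the form (1). Proposition 3 supplies the data.

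For $d_2>k$, append zero rows to $Y$. The additional rows $A'$ of the output layer contribute $\frac12\|A'\sigma(WX)\|^2$. The proof of Proposition 3 shows that $\sigma(WX)$ has rank $k$ at every minimizer, so $A'=0$ there.

For biases, take rational data and use the notation of that proof. Define a linear form $\varphi$ that vanishes on $\mathbb R^n$ and has
$$\varphi(u_s)=2(2K)^{k-s},\qquad\varphi(u'_s)=1,\qquad\varphi(c_{t,y})=\varphi(b_j)=2\varphi(u_1).$$
It is positive on every input. Scale it so that these values are integers, and replace each sample $(x,y)$ by $\varphi(x)^2$ copies of $(x,y)/\varphi(x)$. The loss is unchanged, and now $\varphi=1$ on all inputs. Taking $\varphi$ as the last input coordinate turns the last column of $W$ into the bias vector. Item 3 is also preserved, since $\|Y\|$ is unchanged. ∎

## Proof of Theorem 2

Put $N=\binom k2$. Since $\chi$ is smooth and injective, its derivative has rank $N$ at some $A_0$. Hence some $N$ of its coordinates form a chart $\chi'$ near $A_0$. By Proposition 1, for small $\theta>0$ the neighborhood
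$$\mathcal O=\{A\in\mathcal U:\|\chi(A)-\chi(A_0)\|^2\le\theta\}$$
lies in this chart. Translate and shrink $S$ so that $S\subset\chi'(\mathcal O)$. Then $Z=\{A\in\mathcal O:\chi'(A)\in S\}$ is homeomorphic to $S$, and it is given by a single system of weak polynomial inequalities in $\chi$. Propositions 2 and 3 apply with $J=1$.

For $A\in Z$, the set $\{W:\sigma(WX)=\sigma(W(A)X)\}$ is convex. Moving $W$ linearly to $W(A)$ therefore deformation retracts the set $\mathcal F$ of global minimizers with $A\in Z$ onto a copy of $Z$. The set of all global minimizers consists of $k!$ disjoint, relatively closed copies of $\mathbb R_{>0}^k\times\mathcal F$, one for each ordering of the units. ∎

## Proof of Proposition 1

We recover $A$ continuously from the numbers $\rho_\nu$. Let $B=A^{-1}$, $R=\mathrm{diag}(\|a_i\|)$ and $\hat G=R^{-1}GR^{-1}$. The matrix $C=\hat G^{-1}=RBB^\top R$ has positive entries, because $B\ge0$ and its last column is positive. Since $a_1=e_1$,
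$$\rho_\nu=\big[(\hat G+\mathrm{diag}\,\kappa^\nu)^{-1}\big]_{11}.$$
The choice $\kappa^\nu=0$ gives $C_{11}$. For $\kappa^\nu=\mu^{-1}\mathbf 1_I$, the Woodbury identity gives
$$\Delta_\mu:=C_{11}-\rho_\nu=C_{1,I}\,(\mu\,\mathrm{Id}+C_{I,I})^{-1}C_{I,1},\qquad\text{so that }\Delta_1>\Delta_2>0 .$$

For $I=\{i\}$ we have $1/\Delta_\mu=(\mu+C_{ii})/C_{1i}^2$. The two values of $\mu$ determine $C_{1i}>0$ and $C_{ii}$.

For $I=\{i,l\}$ we have
$$\Delta_\mu\big[(\mu+C_{ii})(\mu+C_{ll})-C_{il}^2\big]=C_{1i}^2(\mu+C_{ll})+C_{1l}^2(\mu+C_{ii})-2C_{1i}C_{1l}C_{il}.$$
These are two linear equations in $(C_{il},C_{il}^2)$, with determinant $\pm2C_{1i}C_{1l}(\Delta_1-\Delta_2)\ne0$.

Thus $C$ and $\hat G$ are continuous functions of $\chi(A)$. The upper triangular Cholesky factor of $\hat G$ is $AR^{-1}$, and dividing each column by its diagonal entry gives $A$. ∎

## Proof of Proposition 2

We first show how to make a problem flat.

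**Lemma 1.** *Given pairs $(\xi_j,t_j)\in\mathbb Q^n\times\{0,\dots,k\}$ for $j\in[N]$, let $\Phi_AV$ be the $k\times N$ matrix with columns $AD_{t_j}V\xi_j$. Suppose that $\Phi_A$ is injective for every invertible $A$. Let $E$ range over the $kN$ matrix units, each with its own variable $V_E$. Then $\sum_E\|\Phi_AV_E-E\|^2$ is a flat gated problem.*

*Proof.* Injectivity gives uniqueness of the minimizer. Let $P_A$ be the orthogonal projection onto the image of $\Phi_A$. The matrix units form an orthonormal basis, so the minimum is
$$\sum_E\|E-P_AE\|^2=\mathrm{Tr}(I-P_A)=kN-kn.\qquad∎$$

Put $\chi_0=1$ and fix $\ell\ge\max\{1,\deg p\}$. Let $\Omega$ be the tree of words of length at most $\ell$ over $\{0,\dots,r\}$, rooted at the empty word $\emptyset$. Write $\chi^\omega$ for the product of the $\chi_\nu$ over the letters of $\omega$. Then $p=\sum_{|\omega|=\ell}p_\omega\chi^\omega$, with coefficients that are rational if $p$ is.

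Let $T_\nu$ be the adjacency matrix of the edges $\{\omega,\omega\nu\}$. Every vertex meets at most two such edges, so $T_\nu$ has operator norm at most $2$. A rational positive semidefinite form is a sum of squares of rational linear forms, by diagonalization over $\mathbb Q$ and the four-square theorem. For $\nu\in[r]$ we may therefore write
$$2I-T_\nu=\sum_{\pi\in\Pi_\nu}\zeta_\pi\zeta_\pi^\top,\qquad\zeta_\pi\in\mathbb Q^\Omega .$$
Let $\Pi$ be the disjoint union of the sets $\Pi_\nu$, and write $\nu(\pi)=\nu$ for $\pi\in\Pi_\nu$.

Index the columns of $V$ by $\Omega\sqcup\Pi$, and put $f=(V_{1\omega})_{\omega\in\Omega}$. Choose the pairs $(\xi_j,t_j)$ so that
$$\begin{aligned}\|\Phi_AV\|^2={}&G_{11}\Big[\|f\|^2+f^\top(2I-T_0)f+\sum_\pi(\zeta_\pi^\top f-V_{1\pi})^2\Big]\\&+\sum_{i\ge2}G_{ii}\Big[\sum_\omega V_{i\omega}^2+\sum_\pi\kappa_i^{\nu(\pi)}V_{i\pi}^2\Big]+\sum_\pi\|AVe_\pi\|^2 .\end{aligned}\tag{2}$$
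This is possible because a pair $(\xi,i)$ with $i\ge1$ contributes $G_{ii}(V\xi)_i^2$, and the pairs $(e_\pi,0)$ give the last sum. The form (2) is positive definite for invertible $A$, so Lemma 1 applies. Because of the summand $\|f\|^2$, we may take $(\xi_1,t_1)=(e_\emptyset,1)$.

Now let $A\in\mathcal U$, so that $a_1=e_1$, and consider the block of variables belonging to $E=e_1e_1^\top$. Its objective is $\|\Phi_AV\|^2-2f_\emptyset+1$. We eliminate all variables except $f$.

The entries $V_{i\omega}$ with $i\ge2$ vanish at the minimum. For $\pi\in\Pi_\nu$, the column $v=Ve_\pi$ contributes
$$(\zeta_\pi^\top f-v_1)^2+v^\top\big(G+\mathrm{diag}(\kappa^\nu_iG_{ii})\big)v .$$
Minimizing the second summand over $v_2,\dots,v_k$ gives $v_1^2/\rho_\nu$. Minimizing the whole expression over $v_1$ then gives $\chi_\nu(\zeta_\pi^\top f)^2$. What remains is
$$f^\top(\lambda I-T)f-2f_\emptyset+1,\qquad T=\sum_{\nu=0}^r\chi_\nu T_\nu,\qquad\lambda=1+2\sum_{\nu=0}^r\chi_\nu .$$
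Since $\lambda$ exceeds the operator norm of $T$, the minimizer is $f=\sum_{j\ge0}\lambda^{-j-1}T^je_\emptyset$.

Set $\psi_h=\sum_{|\omega|=h}\chi^\omega e_\omega$ for $0\le h\le\ell$, and $\psi_{-1}=\psi_{\ell+1}=0$. Then $\psi_0=e_\emptyset$ and
$$T\psi_h=\psi_{h+1}+\Big(\sum_{\nu=0}^r\chi_\nu^2\Big)\psi_{h-1}\qquad(0\le h\le\ell).$$
Hence $f=\sum_h\gamma_h\psi_h$ with every $\gamma_h=\gamma_h(A)>0$. Take $g=\sum_{|\omega|=\ell}p_\omega e_\omega$ in this block and zero in the others. Then $e_1^\top V(A)g=\gamma_\ell(A)\,p(\chi(A))$. ∎

## Proof of Proposition 3

**The data.** By adding terms $(0,0,t)$, assume that every channel has exactly $M\ge1$ terms. By compactness, choose an integer $K\ge1$ such that $B=A^{-1}$ satisfies
$$B_{is}\le KB_{i,s+1},\qquad B_{ik}\le KB_{is}\qquad(A\in Z,\ i\le s<k).\tag{3}$$
In particular, $B_{ik}\le K$ and $B_{is}\le K^k$. For a small rational $\delta>0$, put
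$$\epsilon=\delta^2,\qquad\beta_t=(2k)^t\delta,\qquad\mathcal Y=\{\pm e_1,\dots,\pm e_k\}.$$
All constants below, including those in $O(\cdot)$, are independent of $\delta$ and of the weights.

The input space is $\mathbb R^n$ enlarged by new basis vectors $u_s$ ($s\le k$), $u'_s$ ($s<k$), $c_{t,y}$ ($t\in[k]$, $y\in\mathcal Y$) and $b_j$ ($j\in[J]$). Let $W_0$ be the restriction of $W$ to $\mathbb R^n$. Put $(c_0,\bar y_0)=(u_k,e_k)$, and $(c_t,\bar y_t)=(c_{t,e_t},\beta_te_t)$ for $t\in[k]$. The samples, written as (input, label), are as follows.

- *Frame:* $(u_s,e_s)$ for $s\le k$. For $s<k$, also $(u'_s,e_s)$, $(u_s-Ku_{s+1},0)$ and $(u_k+Ku_s-2Ku'_s,0)$.
- *Signals:* for each term $(\xi,y,t)$, the samples $(c_t+\xi,\bar y_t+\epsilon y)$ and $(c_t-\xi,\bar y_t-\epsilon y)$.
- *Anchors:* $2M$ copies of $(c_{t,y},\beta_ty)$ for each $t\in[k]$ and $y\in\mathcal Y\setminus\{e_t\}$.
- *Selectors:* $(b_j,\epsilon e_1)$ for each $j$, and $(b_j+b_{j'},0)$ for $j<j'$.
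- *Tests:* $(b_j-\epsilon u_1-g,0)$ for each $j$ and $g\in\mathcal T_j$.
- *Gates:* call the inputs of the signals and anchors with index $t\ge1$ *reserved for $t$*, and call each $b_j$ reserved for $1$. For every $x$ reserved for $t$, include $(x-u_t,0)$ and, if $t>1$, also $(x+u_{t-1},0)$.

Write $\mathcal E=2\mathcal L$. We will show that its minimum is
$$\mathcal E^*=2M(2k-1)\sum_{t=1}^k\beta_t^2+2\epsilon^2q^*+(J-1)\epsilon^2 .$$
Since $\mathcal E^*=O(\delta^2)$ and $\|Y\|\ge1$, this gives item 3.

**Two identities.** For every nonzero $a\in\mathbb R^k$,
$$\sum_{y\in\mathcal Y}\mathrm{dist}(y,\mathbb R_{\ge0}a)^2=\sum_{y\in\mathcal Y}\Big(1-\frac{\sigma(a^\top y)^2}{\|a\|^2}\Big)=2k-1.\tag{4}$$
Call $W$ *regular* if three conditions hold:

- units $i\ne t$ have negative preactivation on all inputs reserved for $t$;
- unit $t$ has positive preactivation on the signals of channel $t$;
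- all units have positive preactivation on the signals of channel $0$.

For regular $W$, apply the parallelogram law to each pair of signals. It shows that the signals and anchors together contribute
$$2M\|A\sigma(Wu_k)-e_k\|^2+2M\sum_{t=1}^k\sum_{y\in\mathcal Y}\|a_t\sigma(w_t^\top c_{t,y})-\beta_ty\|^2+2\epsilon^2q(W_0/\epsilon,A)\tag{5}$$
to $\mathcal E$.

**Every $A\in Z$ attains $\mathcal E^*$.** Let $A$ belong to the set with index $j^*$ in (1). Put $B=A^{-1}$ and $\Lambda=4K^k$. Define $W=W(A)$ by $W_0=\epsilon V(A)$ and
$$(w_i^\top u_s,\ w_i^\top u'_s)=\begin{cases}(B_{is},\ B_{is}),&s\ge i,\\(-3K^{i-s},\ -1),&s<i,\end{cases}\qquad w_t^\top c_{t,y}=\frac{\beta_t\,a_t^\top y}{\|a_t\|^2},\qquad w_1^\top b_{j^*}=\epsilon,$$
where $u'_k$ is to be ignored. Set all remaining values $w_i^\top c_{t,y}$ and $w_i^\top b_j$ to $-\Lambda$. For $J=1$ this map is continuous on $Z$.

Both $A$ and $V(A)$ are bounded on $Z$, so the following statements hold for small $\delta$, uniformly on $Z$.

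- $W$ is regular. Indeed $w_i^\top\xi=O(\delta^2)$, while $w_t^\top c_t=\beta_t/\|a_t\|^2$ and $w_i^\top u_k=B_{ik}$ is bounded away from zero.
- The frame is fitted exactly. The inputs $u_s$ and $u'_s$ have activation $Be_s$. The other frame inputs have nonpositive preactivation, by (3) when $s\ge i$ and by direct substitution when $s<i$.
- The gates are fitted exactly. If $x$ is reserved for $t$, then $w_t^\top x\le O(\delta)$, $w_t^\top u_t=1$ and, for $t>1$, $w_t^\top u_{t-1}\le-3$. For $i\ne t$ we have $w_i^\top x=-\Lambda+O(\epsilon)$, while $|w_i^\top u_s|\le3K^k$.
- The tests are fitted exactly. For unit $1$ and $j=j^*$ the preactivation is $-\epsilon e_1^\top V(A)g\le0$. In all other cases it is $-\Lambda+O(\epsilon)$.
- The selectors contribute $(J-1)\epsilon^2$, because $a_1=e_1$.

By (4) and (5), $\mathcal E=\mathcal E^*$.

The loss is differentiable at this point. A sample with zero residual contributes $O(\|\Delta\|^2)$ under a perturbation $\Delta$ of the weights. Among the other samples, a preactivation vanishes only for unit $t$ on an anchor with $a_t^\top y=0$. Such an anchor contributes
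$$\beta_t^2+\|a_t\|^2\sigma(z)^2-2\beta_t(a_t^\top y)\sigma(z),\qquad z=w_t^\top c_{t,y},$$
which is $\beta_t^2+O(\|\Delta\|^2)$.

**No other output layer does as well.** Let $(W,A)$ be any point with $\mathcal E\le\mathcal E^*$. Every residual is then $O(\delta)$.

*Step 1: each unit has a type.* Let $H=\sigma(W[u_1,\dots,u_k])$. Then $AH=I+O(\delta)$, so $A$ and $H$ are invertible. Rescale the units so that the largest entry in each row of $H$ is $1$. Then $A^{-1}=H+O(\delta)$, and every sample $(x,y)$ satisfies
$$\sigma(Wx)=Hy+O(\delta).\tag{6}$$

Fix a unit $i$, and put $z_s=w_i^\top u_s$ and $z'_s=w_i^\top u'_s$. Applying (6) to the frame gives, for $s<k$,
$$z_s\le Kz_{s+1}+O(\delta),\qquad z'_s\le\sigma(z_s)+O(\delta),\qquad z_k\le K(2z'_s-z_s)+O(\delta).$$
Some $z_s$ equals $1$, so the first inequality bounds $z_k$ below by a positive constant. The other two give $z_k\le K|z_s|+O(\delta)$. Hence $|z_s|\ge\gamma$ for all $s$, where $\gamma>0$ is a constant. The first inequality now shows that $z_s>0$ implies $z_{s+1}>0$. There is thus a *type* $\tau(i)\in[k]$ with
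$$z_s\le-\gamma\ \text{ for }s<\tau(i),\qquad z_s\ge\gamma\ \text{ for }s\ge\tau(i).$$

Let $x$ be reserved for $t$, and apply (6) to its gates. If $\tau(i)>t$, then $w_i^\top x\le z_t+O(\delta)<0$. If $\tau(i)<t$, then $w_i^\top x\le-z_{t-1}+O(\delta)<0$. So only units of type $t$ can be active on $x$.

*Step 2: each type occurs once.* Let $\mathcal C_s$ be the cone generated by the $a_i$ of type $s$, with $\mathcal C_s=\{0\}$ if there are none. For each $s\in[k]$ and $y\in\mathcal Y$, there are $2M$ signals or anchors of index $s$ with label $\beta_sy+O(\epsilon)$. Their outputs lie in $\mathcal C_s$. Summing over these samples gives
$$\mathcal E\ge2M\sum_{s=1}^k\beta_s^2\sum_{y\in\mathcal Y}\mathrm{dist}(y,\mathcal C_s)^2-O(\delta^3).\tag{7}$$

The rows of $H$ of type at least $t$ are supported on the last $k-t+1$ columns. Since $H$ is invertible, there are at most $k-t+1$ such rows. Suppose that some type does not occur exactly once, and let $t$ be the largest such type. By this count, $t$ does not occur at all. The inner sum in (7) is then $2k$ for $s=t$, and it is $2k-1$ for $s>t$ by (4). Using $\sum_{s<t}\beta_s^2\le\beta_t^2/(4k^2-1)$, we get
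$$\mathcal E-\mathcal E^*\ge2M\Big(\beta_t^2-(2k-1)\sum_{s<t}\beta_s^2\Big)-O(\delta^3)\ge M\beta_t^2-O(\delta^3)>0,$$
a contradiction. We may therefore reorder the units so that $\tau(i)=i$.

*Step 3: $W$ is regular.* Step 1 gives the required negative preactivations. On the signals of channel $0$, (6) gives activations $He_k+O(\delta)$, which are positive.

The matrix $H$ is now upper triangular, with entries in $[0,1]$ and diagonal entries at least $\gamma$. Hence $H^{-1}=O(1)$ and $A=H^{-1}+O(\delta)$. It follows that $A_{tt}/\|a_t\|\ge\gamma'$ for a constant $\gamma'>0$.

Suppose that unit $t$ has nonpositive preactivation on a signal of channel $t$. That sample has output zero and costs at least $\beta_t^2-O(\delta^3)$. In (7) it was charged at most $\beta_t^2(1-\gamma'^2)$. Hence $\mathcal E-\mathcal E^*\ge\gamma'^2\beta_t^2-O(\delta^3)>0$, again a contradiction.

*Step 4: the exact bound.* Only unit $1$ can be active on the selectors. Put $o_j=a_1\sigma(w_1^\top b_j)$. The sample with input $b_j+b_{j'}$ costs at least $2o_j^\top o_{j'}$, and strictly more if both $o_j$ and $o_{j'}$ are nonzero. The selectors therefore cost at least
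$$\sum_j\|o_j-\epsilon e_1\|^2+2\sum_{j<j'}o_j^\top o_{j'}=\Big\|\sum_jo_j-\epsilon e_1\Big\|^2+(J-1)\epsilon^2 .$$
Together with (4), (5) and flatness, this gives $\mathcal E\ge\mathcal E^*$, with no error term. Thus $\mathcal E^*$ is the minimum, and equality holds in each of these bounds.

In particular, the frame, gates and tests are fitted exactly, so $AH=I$. Rescale the units once more so that $H_{ii}=1$. This preserves regularity and all outputs, and gives $A\in\mathcal U$ and $w_1^\top u_1=1$. Equality for the last summand of (5) gives $W_0=\epsilon V(A)$. Equality for the selectors gives an index $j$ with $w_1^\top b_j=\epsilon$.

Since $A$ is invertible, all activations on the tests vanish. For every $g\in\mathcal T_j$ we obtain
$$0\ge w_1^\top(b_j-\epsilon u_1-g)=-\epsilon\,e_1^\top V(A)g .$$
Hence $A\in Z$, and $\mathrm{Opt}(X,Y)=[Z]$.

Finally, equality in (5) also forces each $a_t\sigma(w_t^\top c_{t,y})$ to be the projection of $\beta_ty$ onto $\mathbb R_{\ge0}a_t$. If $J=1$, the equality conditions thus determine every output from $A$. Since $A$ is invertible, they give $\sigma(WX)=\sigma(W(A)X)$. Conversely, this equation implies $\mathcal E=\mathcal E^*$. ∎

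## Proof of Proposition 4

The polynomial $f=t^5-4t+2$ is irreducible by Eisenstein's criterion. It has exactly three real roots, one of which is some $\alpha\in(0,1)$. Its Galois group is therefore $S_5$, and complex conjugation acts as a transposition. By Theorems 1 and 3, it suffices to show that $\alpha\notin\mathbb S$.

Every element of $\mathbb S$ lies in a finite tower of real fields starting at $\mathbb Q$, in which each step $F\subset F'$ adjoins a real radical or all eigenvalues of a symmetric matrix. Suppose that $f$ has Galois group $S_5$ over $F$. Its group $\Gamma$ over $F'$ still contains a transposition, because $F'$ is real.

In an eigenvalue step, $F'/F$ is Galois, so $\Gamma$ is normal in $S_5$. In a radical step, $F'$ lies in a solvable Galois extension of $F$, so $\Gamma$ contains the alternating group. In both cases $\Gamma=S_5$. Thus $f$ stays irreducible along the tower, and $\alpha\notin\mathbb S$. ∎

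## Proof of Proposition 5

Let $\mathcal L^*=\inf\mathcal L$. On each closed cone of the hyperplane arrangement defined by the inputs, the map $w\mapsto\sigma(X^\top w)$ is linear. Its image is therefore a finite union of finitely generated cones. Fix generators for each of them.

Choose one such cone $\mathcal H_i$ for each unit $i$. For fixed $A$, the corresponding outputs form the cone generated by the matrices $a_ih^\top$, where $h$ runs over the generators of $\mathcal H_i$. The point of this cone nearest to $Y$ is a positive combination of linearly independent generators, possibly none. By first-order optimality it is the orthogonal projection of $Y$ onto their span.

For a list of generators $a_{i_j}h_j^\top$, put
$$\Gamma_{jj'}=(A^\top A)_{i_ji_{j'}}\,h_j^\top h_{j'},\qquad v_j=a_{i_j}^\top Yh_j .$$
If $\det\Gamma>0$, the projection has coefficients $\Gamma^{-1}v$ and squared distance $\|Y\|^2-v^\top\Gamma^{-1}v$ from $Y$. So $A\in\mathrm{Opt}(X,Y)$ exactly when, for one of the finitely many choices of cones and lists,
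$$\det\Gamma>0,\qquad\mathrm{adj}(\Gamma)\,v\ge0,\qquad v^\top\mathrm{adj}(\Gamma)\,v-(\|Y\|^2-2\mathcal L^*)\det\Gamma\ge0 .$$
Here $\det\Gamma=1$ for the empty list. All these functions belong to $\mathcal P$. ∎

## Proof of Theorem 4

For $d_2\ge k$, Theorem 1 shows that $\mathcal U$, padded with zero rows, is universal. It remains to show that a semialgebraic set $\mathcal M$ of dimension $d>\binom k2$ is not universal. Note that $d\ge2$.

**Coordinates.** By Fact 3, $\mathcal M$ contains a connected semialgebraic analytic manifold $\mathcal N$ of dimension $d$ on which each column is either always zero or never zero. Let $\hat A$ be obtained from $A\in\mathcal N$ by normalizing its nonzero columns, and put $\hat G=\hat A^\top\hat A$. By Proposition 5 and scaling invariance, whether $A\in\mathrm{Opt}(X,Y)$ is determined by the signs of finitely many functions in
$$\hat{\mathcal P}=\{A\mapsto f(\hat A):f\in\mathcal P\}.$$

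The entries of $A$ and $\hat A$ generate an $\mathbb R$-algebra $\mathcal R$ of analytic functions on $\mathcal N$. It is a domain because $\mathcal N$ is connected. Its fraction field $\mathbb L$ has transcendence degree $d$, by Fact 3 and because the entries of $\hat A$ are algebraic over those of $A$.

The diagonal of $\hat G$ is constant, so its entries generate a field of transcendence degree at most $\binom k2\le d-1$. We can therefore choose a transcendence basis $z=(z_1,\dots,z_d)$ in $\mathcal R$ such that every entry of $\hat G$ is algebraic over $\mathbb R(z')$, where $z'=(z_1,\dots,z_{d-1})$.

The image $z(\mathcal N)$ is semialgebraic and lies in no algebraic hypersurface, so it has interior. By Sard's theorem, $z$ is a chart near some point of $\mathcal N$. Subtracting constants, we may assume that $z=0$ there.

**A uniform degree bound.** We claim that there is an integer $D\ge1$ with the following property. For every nonzero $f\in\hat{\mathcal P}$, some nonzero polynomial $N_f(z)$, of degree less than $D$ in $z_d$, vanishes wherever $f$ does.

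The algebra generated by the entries of $\hat G$ over $\mathbb R(z')$ is finite-dimensional. There are also only finitely many monomials of degree at most two in $\hat A$. Hence $\hat{\mathcal P}$ lies in the $\mathbb R(z')$-span of finitely many elements $\phi_1,\dots,\phi_l\in\mathcal R$. Choose a nonzero $c\in\mathbb R[z]$ such that every $c\phi_j$ is integral over $\mathbb R[z]$.

Given $f\ne0$, clear denominators to get a nonzero $b\in\mathbb R[z']$ with
$$F:=bcf=\sum_j\lambda_j\,c\phi_j,\qquad\lambda_j\in\mathbb R[z'].$$
The element $F$ is integral over the integrally closed ring $\mathbb R[z]$. Its characteristic polynomial for the finite extension $\mathbb L/\mathbb R(z)$ therefore has coefficients in $\mathbb R[z]$. Let $N_f$ be the constant term, which is the norm of $F$ up to sign. It is nonzero, and by the Cayley–Hamilton theorem it vanishes wherever $F$ does.

The norm is a fixed homogeneous polynomial in $\lambda_1,\dots,\lambda_l$ with coefficients in $\mathbb R(z)$. The $\lambda_j$ do not involve $z_d$. So the degree of $N_f$ in $z_d$ is bounded independently of $f$, which proves the claim.

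**A set that cannot be realized.** Inside the chart, for small $\theta>0$, take the compact semialgebraic set
$$Z=\{z_1=z_d^{D},\ \ |z_2|,\dots,|z_d|\le\theta\}.$$
The substitution $z_1=z_d^D$ sends distinct monomials of degree less than $D$ in $z_d$ to distinct monomials. Each $N_f$ therefore restricts to a nonzero polynomial in $z_2,\dots,z_d$ on $Z$.

Suppose that $Z\subset\mathrm{Opt}(X,Y)$, and consider the finitely many functions in $\hat{\mathcal P}$ that determine membership. Some point of $Z$ is a zero of none of them, apart from those that vanish identically on $\mathcal N$. All their signs are constant near that point. Hence $\mathrm{Opt}(X,Y)$ contains a nonempty open subset of $\mathcal N$. Since $Z$ contains no such subset, $\mathrm{Opt}(X,Y)\cap\mathcal M\ne Z$ for all data, and $\mathcal M$ is not universal. ∎
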